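\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\tr}{tr}

\title{On the Optimal Size of Coresets for General Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal worst-case size of additive coresets for every function class, up to absolute constants in the size and the accuracy. Let $v(\delta)$ be the fat-shattering dimension of the absolutely convex hull of the class. Every data set has a weighted subset of $64v(\eps/57)+32$ points that preserves the average of every function to within $\eps$, and some data set needs $v(\eps)/2$ points. There is no logarithmic factor and no regularity assumption. At the price of a larger constant in the size, $57$ can be replaced by any number above $2$, and $2$ is optimal. The proof rests on two reduction lemmas, both obtained from the minimax theorem and the fact that the hull cannot fit random signs. As consequences, any class with $b$-bit sketches has coresets of $O(b)$ points with comparable accuracy, and convex Lipschitz functions on $[0,1]^d$ have coresets of optimal size $\Theta(\eps^{-d/2})$. We also characterize the power-law rates of multiplicative coresets, and improve the eigenvalue bound for positively weighted kernel quadrature.
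\end{abstract}

\section{Introduction}
Many learning procedures see their data only through averages, such as the empirical risks of candidate models. A coreset is a small weighted subset of the data that preserves all of these averages to within $\eps$. A random subset needs at least of order $\eps^{-2}$ points, and its behaviour is well described by the fat-shattering dimension of the function class. A carefully chosen subset can be much smaller, and this dimension does not predict by how much. For example, threshold functions have dimension one both on the real line and on a two-point domain, but their coresets have size $\Theta(1/\eps)$ in the first case and at most two in the second. \citet{KL19} initiated a general study of which classes have small coresets, and gave a sufficient condition in terms of discrepancy. To our knowledge, it has remained open to find a parameter that determines the optimal size for every class and every accuracy. We settle this problem for additive coresets. The parameter is the fat-shattering dimension of the absolutely convex hull.

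\subsection{Related Papers}
Random subsets are the subject of uniform convergence theory. \citet{ABCH97} and \citet{BL98} bounded the sample size by the fat-shattering dimension times $\eps^{-2}$ and logarithmic factors. \citet{MV03} and \citet{RV06} obtained sharp relations between this dimension, metric entropy and Gaussian averages. These results cannot give an error below the Monte Carlo order $n^{-1/2}$ with $n$ points.

Faster rates are usually obtained by halving the data repeatedly with low-discrepancy colourings. This was done for set systems by \citet{MWW93} and \citet{Mat95}, for kernel density estimates by \citet{PT20}, for analytic losses by \citet{KL19}, and for shallow ReLU networks by \citet{Sie23}. Other constructions use recombination \citep{HOL22} or determinantal sampling \citep{TGBG26}. With real weights, \citet{Nov86} bounded the quadrature error of a general class by its Kolmogorov width in the uniform norm.

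In geometric language, a coreset bound is an approximate Carath\'eodory theorem, the first of which is due to Maurey \citep{Pis81}. \citet{DNTT18} characterized hereditary discrepancy in any norm by a volumetric quantity, up to a logarithmic factor, and related it to approximate Carath\'eodory bounds of order $1/n$. \citet{RR22} bounded the error with $n$ points by a sum of discrepancies over all larger dyadic sizes. The work closest to our choice of parameter is \citet{Men11}, who observed that the shattering dimension of the absolutely convex hull bounds hereditary discrepancy from below. Our lower bounds follow the same observation. The new part is the matching upper bound.

\subsection{Contributions}
We prove the following results.
\begin{itemize}
\item The optimal size of additive coresets equals the fat-shattering dimension of the absolutely convex hull, up to absolute constants in the size and the scale. We also find the optimal constant in the scale (Theorem~\ref{thm:main}).
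\item The same method determines the power-law rates of equally weighted coresets, except at one exponent where a logarithm remains (Theorem~\ref{thm:equal}), and all power-law rates of multiplicative coresets (Theorem~\ref{thm:mult}).
\item Coreset size is bounded by the bit length of any sketch, and by the metric entropy of the hull (Corollaries~\ref{cor:sketch} and~\ref{cor:entropy}).
\item We obtain optimal coresets for convex Lipschitz functions, coresets for norm-bounded networks of any depth and width, and a sharper bound for kernel quadrature with positive weights (Section~\ref{sec:models}).
\end{itemize}
These results concern the existence of coresets. We make no claim about running time.

\subsection{Other Notations}
Let $\calF$ be a nonempty class of real functions on a set $\calX$. We assume only that $\sup_{f\in\calF}|f(x)|<\infty$ for each $x$. All measures on $\calX$ have finite support, and the points of the support are called atoms. For a signed measure $a$, write
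\begin{align}
a(f)=\sum_x a(x)f(x),\qquad \|a\|_1=\sum_x|a(x)|,\qquad \|a\|_{\calF}=\sup_{f\in\calF}|a(f)|.
\end{align}
A \emph{data set} is a probability measure $\mu$. An \emph{$\eps$-coreset} of $\mu$ is a probability measure $\nu$ with $\supp\nu\subset\supp\mu$ and $\|\mu-\nu\|_{\calF}\le\eps$. We denote by $\core(\calF,\eps)$ the least $n$, possibly infinite, such that every data set has an $\eps$-coreset with at most $n$ atoms.

A class $\calG$ \emph{$\delta$-shatters} a finite set $S$ if there is $r:S\to\bbR$ such that, for each $y\in\{-1,1\}^S$, some $g_y\in\calG$ satisfies
\begin{align}
y(x)\big(g_y(x)-r(x)\big)\ge\delta\qquad\forall x\in S.
\end{align}
The supremum of the sizes of such sets is $\fat(\calG,\delta)$.

The \emph{hull} $\calK$ of $\calF$ is the pointwise closure of the convex hull of $\calF\cup(-\calF)$. It is compact by Tychonoff's theorem. Hence its restriction to a finite set is compact, convex and symmetric, and $\max_{f\in\calK}a(f)=\|a\|_{\calF}$. We set
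\begin{align}
v(\delta)=\fat(\calK,\delta).
\end{align}
The letter $C$ denotes absolute constants, and subscripts indicate any further dependence. The binary entropy function is $H$. We use the standard bound $\sum_{j\le\theta n}\binom nj\le2^{nH(\theta)}$ for $0<\theta\le1/2$.

\section{Reduction Lemmas for Convex Classes}\label{sec:lemmas}
We use two classical results.

\begin{lemma}[\citealp{Sau72,She72}]\label{lem:sauer}
A subset of $\{-1,1\}^m$ of VC dimension at most $k$ has at most $\sum_{j\le k}\binom mj$ elements.
\end{lemma}

\begin{lemma}[Minimax theorem; see \citealp{Sio58}]\label{lem:minimax}
Let $P,Q$ be nonempty compact convex subsets of Euclidean spaces, and let $\Phi:P\times Q\to\bbR$ be affine in each argument. Then there is $(p,q)\in P\times Q$ with $\Phi(p',q)\le\Phi(p,q)\le\Phi(p,q')$ for all $p'\in P$ and $q'\in Q$. In particular, $\max_P\min_Q\Phi=\min_Q\max_P\Phi$.
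\end{lemma}

The next lemma is the known dual description of shattering \citep{MS04}. We include its short proof.

\begin{lemma}\label{lem:dual}
A finite set $S$ is $\delta$-shattered by $\calK$ if and only if $\|a\|_{\calF}\ge\delta\|a\|_1$ for every signed measure $a$ on $S$.
\end{lemma}
\begin{proof}
If $S$ is shattered, choose signs $y$ with $a(x)y(x)=|a(x)|$. Then
\begin{align}
2\delta\|a\|_1\le a(g_y-g_{-y})\le2\|a\|_{\calF}.\label{eq:dual}
\end{align}
Conversely, the inequality says that the support function of $\calK|_S$ dominates that of $[-\delta,\delta]^S$. Hence $\calK|_S$ contains this cube.
\end{proof}

For the rest of this section, fix $\delta>0$ with $v(\delta)<\infty$, and put
\begin{align}
k=2v(\delta)+1,\qquad \calG=\{f+c: f\in\calK,\ c\in\bbR\}.\label{eq:k}
\end{align}
The constants are added so that our reductions preserve total mass. Given points $x_1,\dots,x_n$, not necessarily distinct, call $y\in\{-1,1\}^n$ \emph{fitted} if some $g\in\calG$ satisfies $y_ig(x_i)\ge\delta$ for at least $7n/8$ indices $i$.

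\begin{lemma}\label{lem:signs}
If $n\ge32k$, then for any $x_1,\dots,x_n$ a uniformly random $y$ is fitted with probability at most $1/16$.
\end{lemma}

This lemma is proved in Appendix~\ref{app:signs}. It is the only information about the dimension that the following two theorems use. Their proofs are in Appendices~\ref{app:colour} and~\ref{app:extract}.

\begin{theorem}[Partial colouring]\label{thm:colour}
Let $x_1,\dots,x_n$ be distinct points, where $n\ge32k$, and let $l_i,u_i\ge0$. There is a signed measure $a$ on these points, with masses $a_i\in[-l_i,u_i]$, such that
\begin{align}
\sum_{i=1}^na_i=0,\qquad\|a\|_{\calF}\le\delta\|a\|_1,
\end{align}
and $a_i\in\{-l_i,u_i\}$ for more than $n/8$ indices $i$.
\end{theorem}

\begin{theorem}[Extraction]\label{thm:extract}
For every data set $\mu$, there are probability measures $\pi,\mu',\nu$ on $\supp\mu$ such that
\begin{align}
\mu=\tfrac15\pi+\tfrac45\mu',\qquad|\supp\nu|\le32k,\qquad\|\pi-\nu\|_{\calF}\le2\delta.
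\end{align}
\end{theorem}

\begin{corollary}\label{cor:reduce}
A data set with $n\ge32k$ atoms has a $\delta$-coreset with fewer than $15n/16$ atoms. A data set with at most $64k$ atoms has an $11\delta$-coreset with at most $32k$ atoms.
\end{corollary}
\begin{proof}
Call the data set $\rho$, and apply Theorem~\ref{thm:colour} with $l_i=u_i=\rho(x_i)$. Both $\rho+a$ and $\rho-a$ are probability measures, and $\|a\|_{\calF}\le\delta$. One of them vanishes at more than $n/16$ of the points. For the second claim, repeat this step while at least $32k$ atoms remain. Since $(15/16)^{11}<1/2$, there are at most $11$ steps.
\end{proof}

\begin{remark}
We comment on the roles and origins of these results.
\begin{itemize}
\item Corollary~\ref{cor:reduce} removes a constant fraction of the \emph{atoms}. Used alone on $N$ atoms, it gives an error of order $\delta\log(N/k)$. Theorem~\ref{thm:extract} removes a constant fraction of the \emph{mass}, however large $N$ is. Used alone, it spends $32k$ new atoms in every round. Combining the two avoids both losses.
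\item Partial colouring goes back to \citet{Bec81}. Finding one by maximizing a random linear function is an idea of \citet{ES18}. \citet{HRS22} used convex duality to turn the absence of a partial colouring into an impossible encoding of random signs. The proof of Theorem~\ref{thm:colour} uses both ideas.
\item The first half of the proof of Theorem~\ref{thm:extract} adapts the double-sampling argument for $\eps$-nets \citep{HW87}.
\end{itemize}
\end{remark}

\section{Coreset Bounds for General Function Classes}
\subsection{Additive Coresets}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every class $\calF$ and every $\eps>0$,
\begin{align}
\tfrac12\,v(\eps)\le\core(\calF,\eps)\le64\,v(\eps/57)+32.\label{eq:main}
\end{align}
Moreover, for all $\delta>0$ and $\eta\in(0,1]$,
\begin{align}
\core\big(\calF,(2+\eta)\delta\big)&\le C\log(2/\eta)\,\big(v(\delta)+1\big),\label{eq:up}\\
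\core\big(\calF,(2-\eta)\delta\big)&\ge\tfrac\eta2\,v(\delta).\label{eq:low}
\end{align}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Let $\mu$ be uniform on a set of $m\ge1$ points that is $\delta$-shattered by $\calK$. Let $\nu$ be a probability measure on $n$ of these points. The measure $\mu-\nu$ has total mass zero, and its positive part has mass at least $1-n/m$. By Lemma~\ref{lem:dual},
\begin{align}
\|\mu-\nu\|_{\calF}\ge2\delta(1-n/m).\label{eq:basic}
\end{align}
An error of at most $(2-\eta)\delta$ therefore forces $n\ge\eta m/2$. This proves \eqref{eq:low}, and $\eta=1$ gives the first inequality in \eqref{eq:main}.

\emph{Upper bounds.} We may assume $v(\delta)<\infty$. Let $k$ be as in \eqref{eq:k}, and fix a nonempty finite set $Z\subset\calX$. For a data set $\mu$ on $Z$, let $e(\mu)$ be the least error of a coreset with at most $32k$ atoms. The minimum is attained, since the candidates form a finite union of simplices. Let $E=\sup_\mu e(\mu)$, which is finite because $\calF$ is bounded on $Z$.

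Take any $\mu$ on $Z$, and let $\pi,\mu',\nu$ be given by Theorem~\ref{thm:extract}. Let $\nu'$ be an $E$-coreset of $\mu'$ with at most $32k$ atoms. Then $\rho=\frac15\nu+\frac45\nu'$ has at most $64k$ atoms, all in $\supp\mu$, and
\begin{align}
\|\mu-\rho\|_{\calF}\le\tfrac25\delta+\tfrac45E.
\end{align}
Applying Corollary~\ref{cor:reduce} to $\rho$ gives $e(\mu)\le\frac25\delta+\frac45E+11\delta$. Taking the supremum over $\mu$ and rearranging, we get $E\le57\delta$. Since $Z$ was arbitrary,
\begin{align}
\core(\calF,57\delta)\le32k=64v(\delta)+32.\label{eq:57}
\end{align}
This completes the proof of \eqref{eq:main}.

For \eqref{eq:up}, apply Theorem~\ref{thm:extract} $J$ times, each time to the remaining measure. This gives
\begin{align}
\mu=\sum_{j=0}^{J-1}\tfrac15\big(\tfrac45\big)^j\pi_j+t\mu_J,\qquad t=\big(\tfrac45\big)^J.
\end{align}
Each $\pi_j$ is within $2\delta$ of a probability measure on at most $32k$ atoms of $\mu$. By \eqref{eq:57}, $\mu_J$ is within $57\delta$ of such a measure. The corresponding mixture has at most $32k(J+1)$ atoms, and its error is at most $2\delta(1-t)+57\delta t=(2+55t)\delta$. Choose $J=\lceil\log_{5/4}(55/\eta)\rceil$.
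\end{proof}

\begin{remark}
The theorem has several immediate consequences.
\begin{itemize}
\item Coresets beat the Monte Carlo order, in the sense that $\core(\calF,\eps)=o(\eps^{-2})$, if and only if $v(\eps)=o(\eps^{-2})$.
\item The constant $2$ in \eqref{eq:up} cannot be lowered. For the class of all functions from an infinite set to $[-1,1]$, we have $v(\delta)=0$ for $\delta>1$, while \eqref{eq:low} gives $\core(\calF,\eps)=\infty$ for every $\eps<2$.
\item In the worst case, negative weights save only constants in the size and the accuracy. In the proof of the lower bound, any signed $\nu$ on fewer than $m/2$ of the points has $\|\mu-\nu\|_1>1/2$. So error $\eps$ still requires $v(2\eps)/2$ points.
\item Let $\calX$ be a subset of a normed space, and let $\calF$ be the dual unit ball. Then $v(\delta)$ is the largest number of points of $\calX$ with $\|\sum_ia_ix_i\|\ge\delta\sum_i|a_i|$ for all real $a_i$. Every point of the convex hull of $\calX$ is within $57\delta$ of a convex combination of at most $64v(\delta)+32$ points of $\calX$.
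\end{itemize}
\end{remark}

\subsection{Equal Weights and Discrepancy}
In this subsection $\calF$ is uniformly bounded. Define the nonincreasing sequence
\begin{align}
s_j=\sup\{\delta>0:v(\delta)\ge j\},\qquad j\ge1,
\end{align}
with $\sup\emptyset=0$. By Lemma~\ref{lem:dual}, $s_1=\sup_{x,f}|f(x)|$. Let $e_n$ be the supremum, over data sets, of the least error of a coreset with at most $n$ atoms. For $\delta>s_j$ we have $v(\delta)\le j-1$. Hence \eqref{eq:basic} and \eqref{eq:57} give
\begin{align}
s_{2n}\le e_n\le57\,s_{\lfloor n/64\rfloor},\qquad n\ge64.\label{eq:en}
\end{align}
Define $\bar e_n$ in the same way, but with all weights of the coreset required to be multiples of $1/n$. Such a coreset is a plain average of $n$ data points, with repetitions allowed. Finally, viewing sign vectors as signed measures, let
\begin{align}
\disc_n=\sup_{|S|\le n}\ \min_{y\in\{-1,1\}^S}\|y\|_{\calF}.
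\end{align}

\begin{theorem}\label{thm:equal}
For every $n\ge2$,
\begin{align}
\max_{1\le j\le n}js_j\le\disc_n\le C\sum_{j=1}^ns_j,\qquad
\max_{2\le j\le n}\frac{js_j}{3n}\le\bar e_n\le\frac Cn\sum_{j=1}^ns_j.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:equal}.
\end{proof}

The two bounds on $\disc_n$ always agree up to a factor $C\log n$. If $s_j\asymp j^{-\alpha}$ with $\alpha>0$ and $\alpha\ne1$, then both $\bar e_n$ and $\disc_n/n$ have the exact order $n^{-\min\{\alpha,1\}}$. At $\alpha=1$ the theorem leaves a logarithmic gap.

\subsection{Multiplicative Coresets}
Now let the functions in $\calF$ be nonnegative. Let $\core_\times(\calF,\eps)$ be the least $n$ such that, for every data set $\mu$, some nonnegative measure $\nu$ on at most $n$ of its atoms satisfies
\begin{align}
|\mu(f)-\nu(f)|\le\eps\,\mu(f)\qquad\forall f\in\calF.
\end{align}
For a nonnegative measure $w$ with $m\ge1$ atoms, define the following normalized class on $\supp w$:
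\begin{align}
\calF_w=\Big\{x\mapsto\frac{m\,w(x)f(x)}{w(f)}:f\in\calF,\ w(f)>0\Big\}\cup\{0\}.
\end{align}
Let $v_\times(\delta)$ be the supremum of $|\supp w|$ over all $w$ whose support is $\delta$-shattered by the hull of $\calF_w$, and let it be zero if there is no such $w$.

\begin{theorem}\label{thm:mult}
For every $\eps>0$, we have $\core_\times(\calF,\eps)\ge\frac12v_\times(2\eps)$. Conversely, let $p>0$ and $D\ge1$, and suppose that $v_\times(\delta)\le D\delta^{-p}$ for all $\delta\in(0,1]$. Then
\begin{align}
\core_\times(\calF,\eps)\le C_pD\eps^{-p}\qquad\forall\eps\in(0,1].
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mult}.
\end{proof}

Thus a bound of the form $D\eps^{-p}$ holds for multiplicative coresets exactly when it holds for $v_\times$, up to a factor depending only on $p$.

\subsection{Sketches and Metric Entropy}
A \emph{$b$-bit $\eps$-sketch} for $\calF$ assigns to each data set $\mu$ a string in $\{0,1\}^b$ from which a fixed decoder estimates $\mu(f)$ to within $\eps$, for all $f\in\calF$. The encoder and the decoder are arbitrary.

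\begin{corollary}\label{cor:sketch}
If $\calF$ has a $b$-bit $\eps$-sketch, then $\core(\calF,17\eps)\le C(b+1)$.
\end{corollary}
\begin{proof}
Suppose that $\calK$ shatters $2m$ points at scale $8\eps$, and arrange them in $m$ pairs. For $z\in\{0,1\}^m$, let $\mu_z$ be uniform on the $m$ points that $z$ selects, one from each pair. If $z$ and $z'$ differ in $h$ coordinates, Lemma~\ref{lem:dual} gives $\|\mu_z-\mu_{z'}\|_{\calF}\ge16\eps h/m$. Two data sets with the same string are within $2\eps$ of each other, which forces $h\le m/8$. So each string serves at most $2^{mH(1/8)}$ values of $z$, and $b\ge(1-H(1/8))m\ge0.45m$. It follows that $v(8\eps)\le5b+1$. Now apply \eqref{eq:up} with $\delta=8\eps$ and $\eta=1/8$.
\end{proof}

Let $N(\calK,\eps)$ be the least number of balls of radius $\eps$, in the uniform norm, that cover $\calK$.

\begin{corollary}\label{cor:entropy}
For every $\eps>0$, we have $\core(\calF,3\eps)\le C\big(1+\log N(\calK,\eps)\big)$.
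\end{corollary}
\begin{proof}
Let $\delta=6\eps/5$. The functions $g_y$ that witness $\delta$-shattering are at mutual distance at least $2\delta>2\eps$. Hence $v(\delta)\le\log_2N(\calK,\eps)$. Apply \eqref{eq:up} with $\eta=1/2$.
\end{proof}

In particular, a symmetric convex class with entropy $O(\eps^{-p})$ has coresets of size $O(\eps^{-p})$ for every $p>0$. Random sampling achieves this only for $p>2$.

\section{Coreset Bounds for Learning Models}\label{sec:models}
\subsection{Convex Functions and Deep Networks}
Let $\calC_d$ be the class of convex functions on $[0,1]^d$ that are $1$-Lipschitz in the Euclidean norm and vanish at the origin. The last condition does not affect coresets. \citet{Bro76} proved that $\log N(\calC_d,\eps)\le C_d\eps^{-d/2}$ for $\eps\in(0,1]$.

\begin{theorem}\label{thm:convex}
For every $d\ge1$ and $\eps\in(0,1]$, we have $\core(\calC_d,\eps)\asymp\eps^{-d/2}$, with constants depending only on $d$.
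\end{theorem}
\begin{proof}
The set $\calC_d-\calC_d$ is compact, convex and symmetric, and it contains $\calC_d$. So it contains the hull $\calK$, and $N(\calK,2\eps)\le N(\calC_d,\eps)^2$. Corollary~\ref{cor:entropy} gives the upper bound.

For the lower bound, let $q(x)=\|x\|_2^2/(2\sqrt d)$ and $S=\{1/M,2/M,\dots,1\}^d$. For $A\subset S$, let $f_A$ be the maximum of the tangent planes of $q$ at the points of $A\cup\{0\}$. Then $f_A\in\calC_d$, $f_A=q$ on $A$, and $f_A\le q-1/(2\sqrt dM^2)$ on $S\setminus A$. Hence $v\big(1/(4\sqrt dM^2)\big)\ge M^d$, and \eqref{eq:main} applies.
\end{proof}

Consider scalar-valued networks on $[0,1]^d$ of the form
\begin{align}
f(x)=W_L\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_L.\label{eq:net}
\end{align}
The depth, the widths and the biases are arbitrary. The rows of $W_1$ have Euclidean norm at most one, and the rows of the other matrices have $\ell_1$ norm at most one. The activation $\sigma$ is convex, nondecreasing and $1$-Lipschitz, as are ReLU, Leaky ReLU and softplus.

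\begin{corollary}\label{cor:nets}
Let $\eps\in(0,1]$. Every data set on $[0,1]^d\times\{-1,1\}$ has a weighted subset of at most $C_d\eps^{-d/2}$ points that preserves the average of $\ell(f(x),y)$ to within $\eps$. This holds simultaneously for all networks \eqref{eq:net} and all losses $\ell$ that are convex and $1$-Lipschitz in the first argument.
\end{corollary}
\begin{proof}
We use the familiar decomposition of a network into a difference of convex functions \citep{ZNL18}. Let $\calC$ be the set of all convex $1$-Lipschitz functions on the cube, and let $g,h\in\calC$. With $\sigma^*$ the convex conjugate of $\sigma$,
\begin{align}
\sigma(g-h)+h=\sup_{0\le s\le1}\big(sg+(1-s)h-\sigma^*(s)\big)\in\calC.
\end{align}
So $\calC-\calC$ is closed under $\sigma$. It is also convex, symmetric and closed under adding constants. By induction on the layers, it contains every network \eqref{eq:net}. In the same way, for each label $y$, the function $\ell(g-h,y)+g+h$ is a supremum of functions $(1+s)g+(1-s)h-c$ with $|s|\le1$. Hence $\ell(f(\cdot),y)\in2\calC-2\calC$. For each label that occurs, take an $\eps/4$-coreset for $\calC_d$ of the conditional distribution of $x$. Mix these coresets according to the label frequencies.
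\end{proof}

For $d\le3$, this size is polynomially smaller than the $\eps^{-2}$ points required by random sampling.

\subsection{Kernel Quadrature with Positive Weights}
Theorem~\ref{thm:main} does not depend on the magnitude of the functions. It can therefore be combined with a change of density to give bounds for a particular data set. Let $\phi$ be the feature map of a positive semidefinite kernel. For a data set $\mu$, let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $\sum_x\mu(x)\,\phi(x)\otimes\phi(x)$.

\begin{theorem}\label{thm:kernel}
For every $n\ge1$, there is a probability measure $\nu$ on at most $128n+96$ atoms of $\mu$ such that
\begin{align}
\|\mu(\phi)-\nu(\phi)\|^2\le\frac Cn\sum_{j>n}\lambda_j.\label{eq:kernel}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

The left side is the squared maximum mean discrepancy. For positive weights, the eigenvalue bound of \citet{HOL22} has the order of the tail sum, without the factor $1/n$. With unrestricted real weights, the order \eqref{eq:kernel} follows from the sampling theorem of \citet{DKU23}. The idea of weighting points by the tail of the kernel comes from that line of work.

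\section{Comparison with Karnin and Liberty's Bound}
\citet{KL19} show that a discrepancy bound $\disc_n=O(D)$ gives coresets of size $O(D/\eps)$. For a general class, the underlying halving argument \citep[see also][]{RR22} bounds the error with $n$ points by a constant times
\begin{align}
\Gamma_n=\sum_{j\ge1}\frac{\disc_{2^jn}}{2^jn}.
\end{align}
By Theorem~\ref{thm:equal}, we have $\disc_m\ge\max\{s_1,ms_m\}$. Hence
\begin{align}
\Gamma_n\ge\max\Big\{\frac{s_1}n,\ \sum_{j\ge1}s_{2^jn}\Big\}.\label{eq:gamma}
\end{align}
On the other hand, \eqref{eq:en} gives $e_{128n}\le57s_{2n}\le57\Gamma_n$. So our bound is never worse than the halving bound, up to absolute constants.

Each term in \eqref{eq:gamma} can make the halving bound loose by an unbounded factor. For $\calC_1$, the true error has order $n^{-2}$, while $\Gamma_n\ge s_1/n$. For the class of all functions on the positive integers with $|f(i)|\le1/\log(i+2)$, we have $s_j=1/\log(j+2)$. The true error then has order $1/\log n$, while $\Gamma_n=\infty$. These two examples are easy to treat directly, but they show that the halving bound is not a characterization. Inequality \eqref{eq:en} gives the correct order in both, and its two sides agree for every class up to constant factors in the error and in $n$.

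\appendix
\section{Proof of Lemma~\ref{lem:signs}}\label{app:signs}
We first show that $\fat(\calG,\delta)\le k$. Otherwise $\calG$ $\delta$-shatters a set $S$ of $2v(\delta)+2$ points. A signed measure of total mass zero annihilates constants, so the computation \eqref{eq:dual} gives
\begin{align}
\|a\|_{\calF}\ge\delta\|a\|_1\qquad\text{for every $a$ on $S$ of total mass zero}.\label{eq:zero}
\end{align}
Split $S$ into two halves of size $v(\delta)+1$. Neither is $\delta$-shattered by $\calK$. By Lemma~\ref{lem:dual}, they carry signed measures $a'$ and $a''$ with $\|a'\|_{\calF}<\delta\|a'\|_1$ and $\|a''\|_{\calF}<\delta\|a''\|_1$. Choose $(t',t'')\ne(0,0)$ such that $a=t'a'+t''a''$ has total mass zero. The two supports are disjoint, so
\begin{align}
\|a\|_{\calF}<\delta\big(|t'|\,\|a'\|_1+|t''|\,\|a''\|_1\big)=\delta\|a\|_1.
\end{align}
This contradicts \eqref{eq:zero}.

Now let $m=\lceil7n/8\rceil$. For each set $I$ of $m$ indices, define
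\begin{align}
A_I=\big\{y\in\{-1,1\}^I:\text{some $g\in\calG$ has $y_ig(x_i)\ge\delta$ for all $i\in I$}\big\}.
\end{align}
Suppose that $A_I$ realizes all sign patterns on $J\subset I$. Since $\delta>0$, the points $x_i$ with $i\in J$ are distinct. They are $\delta$-shattered by $\calG$ with $r=0$, so $|J|\le k$. By Lemma~\ref{lem:sauer} and $k\le n/32$,
\begin{align}
|A_I|\le\sum_{j\le n/32}\binom nj\le2^{nH(1/32)}.
\end{align}
There are $\binom n{n-m}\le2^{nH(1/8)}$ sets $I$, and a fitted $y$ satisfies $y|_I\in A_I$ for one of them. Since $H(1/8)<0.544$ and $H(1/32)<0.201$, the probability that $y$ is fitted is at most
\begin{align}
2^{nH(1/8)}\,2^{nH(1/32)}\,2^{-7n/8}\le2^{-n/8}\le\tfrac1{16},
\end{align}
where the last step uses $n\ge32$. \qed

\section{Proof of Theorem~\ref{thm:colour}}\label{app:colour}
By Lemma~\ref{lem:signs}, there is $y\in\{-1,1\}^n$ that is not fitted. Let $Q$ be the restriction of $\calK$ to $\{x_1,\dots,x_n\}$, and let
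\begin{align}
P=\Big\{a\in\prod_{i=1}^n[-l_i,u_i]:\sum_{i=1}^na_i=0\Big\},\qquad
\Phi(a,f)=\sum_{i=1}^na_i\big(\delta y_i-f(x_i)\big).
\end{align}
Let $(a,f)\in P\times Q$ be a saddle point, as given by Lemma~\ref{lem:minimax}. Since $0\in P$,
\begin{align}
0=\Phi(0,f)\le\Phi(a,f)=\min_{f'\in Q}\Phi(a,f')=\delta\sum_{i=1}^na_iy_i-\|a\|_{\calF}.
\end{align}
Hence $\|a\|_{\calF}\le\delta\|a\|_1$.

Let $I=\{i:-l_i<a_i<u_i\}$. The numbers $\delta y_i-f(x_i)$ with $i\in I$ have a common value $c$. Indeed, if two of them differed, moving a little mass between these two coordinates would keep $a$ in $P$ and increase $\Phi(a,f)$. The function $g=f+c$ is the restriction of a member of $\calG$, and $y_ig(x_i)=\delta$ for all $i\in I$. Since $y$ is not fitted, $|I|<7n/8$. \qed

\section{Proof of Theorem~\ref{thm:extract}}\label{app:extract}
Let $n=32k$. We claim that there is a nonempty set $S\subset\supp\mu$ with $|S|\le n$ such that
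\begin{align}
g\in\calG\ \text{ and }\ g\le-\delta\text{ on }S\quad\Longrightarrow\quad\mu\{g<\delta\}>\tfrac15.\label{eq:netclaim}
\end{align}
Suppose not. Then for every nonempty $S\subset\supp\mu$ with $|S|\le n$, we can fix $g_S\in\calG$ with $g_S\le-\delta$ on $S$ and $\mu\{g_S<\delta\}\le1/5$. The constant function $g_\emptyset=\delta$ has the same properties for $S=\emptyset$.

Draw $x_1,\dots,x_n$ independently from $\mu$, and draw independent uniform signs $y_1,\dots,y_n$. Put $S=\{x_i:y_i=-1\}$, and let $W$ be the number of indices with $y_ig_S(x_i)<\delta$. No index with $y_i=-1$ is counted. Condition on $y$ and on the points with $y_i=-1$. This fixes $g_S$, and each remaining point still has law $\mu$, so it is counted with probability at most $1/5$. Hence $\bbE W\le n/10$.

By Markov's inequality, $W\le n/8$ with probability at least $1/5$, and in that case $y$ is fitted. But Lemma~\ref{lem:signs}, applied conditionally on the points, bounds the probability that $y$ is fitted by $1/16$. This contradiction proves the claim.

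Fix $S$ satisfying \eqref{eq:netclaim}. Let $Q$ be the set of pairs $(\pi,\nu)$ of probability measures with $\pi\le5\mu$ and $\supp\nu\subset S$. It is nonempty, compact and convex. Given $f\in\calK$, let $x^*$ maximize $f$ on $S$. The function $g=f-f(x^*)-\delta$ belongs to $\calG$ and is at most $-\delta$ on $S$. By \eqref{eq:netclaim}, the set
\begin{align}
A=\{x:f(x)<f(x^*)+2\delta\}
\end{align}
has $\mu(A)>1/5$. Let $\pi$ be $\mu$ conditioned on $A$, and let $\nu$ be the point mass at $x^*$. Then $(\pi,\nu)\in Q$ and $\pi(f)-\nu(f)\le2\delta$. Since $f$ was arbitrary, Lemma~\ref{lem:minimax}, applied to the restriction of $\calK$ to $\supp\mu$, gives
\begin{align}
\min_{(\pi,\nu)\in Q}\|\pi-\nu\|_{\calF}
=\min_{(\pi,\nu)\in Q}\max_{f\in\calK}\,(\pi-\nu)(f)
=\max_{f\in\calK}\min_{(\pi,\nu)\in Q}(\pi-\nu)(f)\le2\delta.
\end{align}
Take a minimizing pair and set $\mu'=(5\mu-\pi)/4$. This is a probability measure on $\supp\mu$, and $\mu=\frac15\pi+\frac45\mu'$. \qed

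\section{Proof of Theorem~\ref{thm:equal}}\label{app:equal}
\emph{Lower bounds.} Let $j\le n$ and $0<\delta<s_j$, and take $j$ points that are $\delta$-shattered by $\calK$. By Lemma~\ref{lem:dual}, every sign vector $y$ on them has $\|y\|_{\calF}\ge\delta j$. This gives the lower bound on $\disc_n$.

If $j\ge2$, keep $j'=2\lfloor j/2\rfloor\ge2j/3$ of the points. Give each of them mass $1/(2n)$, and add the remaining mass $(n-j'/2)/n$ to the first. Every mass of the resulting data set $\mu$ is an odd multiple of $1/(2n)$. Hence every admissible coreset $\nu$ has $\|\mu-\nu\|_1\ge j'/(2n)\ge j/(3n)$, and Lemma~\ref{lem:dual} gives $\bar e_n\ge\delta j/(3n)$.

\emph{Upper bounds.} Write $\Sigma=\sum_{j\le n}s_j$. We may assume $s_1>0$. We claim that for every $S$ with $|S|\le n$ and every $t\in[0,1]^S$, there is $z\in\{0,1\}^S$ with
\begin{align}
\sum_xz(x)=\Big\lfloor\sum_xt(x)\Big\rfloor,\qquad\|z-t\|_{\calF}\le1100\,\Sigma.\label{eq:round}
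\end{align}
Suppose that the current vector $t$ has $m\ge64$ coordinates in $(0,1)$. For any $\delta>s_{\lfloor m/64\rfloor}$, we have $m\ge32(2v(\delta)+1)$. Apply Theorem~\ref{thm:colour} to these coordinates with $l_i=t_i$ and $u_i=1-t_i$, and replace $t$ by $t+a$. The sum of the coordinates is unchanged, and $m'<7m/8$ of them remain in $(0,1)$. The error of this step is at most $\delta m\le8\delta(m-m')$. Letting $\delta$ approach $s_{\lfloor m/64\rfloor}$, this is at most
\begin{align}
8\sum_{m'<i\le m}s_{\max\{1,\lfloor i/64\rfloor\}}
\end{align}
plus an arbitrarily small amount.

Repeat the step until fewer than $64$ coordinates lie in $(0,1)$. The ranges $(m',m]$ of the different steps are disjoint, and each $s_j$ arises from at most $127$ values of $i$. So the total error is at most $1016\,\Sigma$ plus an arbitrarily small amount. Finally, round the remaining coordinates in any way that gives the required sum. This costs at most $63s_1$, which proves \eqref{eq:round}.

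Taking $t\equiv1/2$ and $y=2(z-t)$ gives the upper bound on $\disc_n$.

For $\bar e_n$ with $n<64$, any single atom has error at most $2s_1\le128\,\Sigma/n$. For $n\ge64$, \eqref{eq:en} gives a coreset $\nu$ with at most $n$ atoms and error at most $57s_{\lfloor n/64\rfloor}\le57\cdot128\,\Sigma/n$. Let $t(x)$ be the fractional part of $n\nu(x)$, for $x\in\supp\nu$. The sum of these numbers is an integer. With $z$ as in \eqref{eq:round}, the measure $\nu+(z-t)/n$ is therefore a probability measure whose masses are multiples of $1/n$. It is within $1100\,\Sigma/n$ of $\nu$. \qed

\section{Proof of Theorem~\ref{thm:mult}}\label{app:mult}
\emph{Lower bound.} Let $w$ have $m$ atoms, and suppose that its support is $2\eps$-shattered by the hull of $\calF_w$. Rescaling $w$ does not change $\calF_w$, so we may take $w$ to be a data set. Let $\nu$ be supported on fewer than $m/2$ of its atoms, and put $a(x)=1-\nu(x)/w(x)$ on $\supp w$. Then $\|a\|_1>m/2$, and Lemma~\ref{lem:dual} gives
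\begin{align}
\sup_{f:\,w(f)>0}\frac{|w(f)-\nu(f)|}{w(f)}=\frac1m\|a\|_{\calF_w}\ge\frac{2\eps}m\|a\|_1>\eps.
\end{align}

\emph{Upper bound.} Applying Lemma~\ref{lem:dual} with $a\equiv1$ shows that $v_\times(\delta)=0$ for $\delta>1$. So the assumed bound on $v_\times$ holds for all $\delta>0$.

Let $\rho$ be a nonnegative measure with $m\ge64$ atoms, and put
\begin{align}
j=\lfloor m/64\rfloor\ge m/128,\qquad\delta_m=129\,(128D/m)^{1/p}.
\end{align}
Suppose that the hull of $\calF_\rho$ $\delta_m$-shatters a set $S$ of $j$ points, and let $w$ be the restriction of $\rho$ to $S$. For $f\in\calF$ we have $w(f)\le\rho(f)$, and $f$ vanishes on $S$ if $w(f)=0$. Hence every signed measure $a$ on $S$ satisfies
\begin{align}
\|a\|_{\calF_w}\ge\frac jm\|a\|_{\calF_\rho}\ge\frac{\delta_m}{128}\|a\|_1.
\end{align}
By Lemma~\ref{lem:dual}, $j\le v_\times(\delta_m/128)\le D(\delta_m/128)^{-p}<m/128$, a contradiction.

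Thus the hull of $\calF_\rho$ has dimension at most $j-1$ at scale $\delta_m$. By Corollary~\ref{cor:reduce}, the uniform measure on $\supp\rho$ has a $\delta_m$-coreset $u$ for $\calF_\rho$ with fewer than $15m/16$ atoms. The measure $\rho'(x)=m\,u(x)\rho(x)$ then satisfies
\begin{align}
|\rho'(f)-\rho(f)|\le\delta_m\,\rho(f)\qquad\forall f\in\calF,
\end{align}
where both sides are zero if $\rho(f)=0$.

Fix $n\ge64$. Start from $\mu$, and repeat this step while more than $n$ atoms remain. The successive values of $m$ exceed $n$, and each is less than $15/16$ of the previous one. So the corresponding numbers $\delta_m$ have a sum $\Delta\le C_p(D/n)^{1/p}$. The final relative error is at most $\prod(1+\delta_m)-1\le e^\Delta-1$. This is at most $\eps$ once $\Delta\le\eps/2$, which holds for some $n\le C'_pD\eps^{-p}$. \qed

\section{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}
Let $T=\sum_{j>n}\lambda_j$. If $T=0$, the features of the atoms span a space of dimension at most $n$, and Carath\'eodory's theorem gives error zero with $n+1$ atoms. Assume $T>0$, and work on the domain $\supp\mu$.

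Let $h_1,\dots,h_n$ be the coordinates of $\phi$ along the first $n$ eigenvectors, and let $h_0=1$. Let $\psi$ be the component of $\phi$ orthogonal to these eigenvectors, so that $\mu(\|\psi\|^2)=T$. Define
\begin{align}
\tau=\mu(\|\psi\|)+\sqrt T\le2\sqrt T,\qquad\omega=\frac{\|\psi\|+\sqrt T}\tau,\qquad u=\frac\psi\omega.
\end{align}
Then $\omega>0$, $\omega\mu$ is a data set, and $\|u(x)\|\le\tau$ for every $x$. For $R>0$, consider the class
\begin{align}
\calF_R=\{\langle\theta,u(\cdot)\rangle:\|\theta\|\le1\}\cup\{Rh_l/\omega:0\le l\le n\}.
\end{align}

Let $m=2n+2$ and $\delta=3\tau/\sqrt m$. We show that the hull of $\calF_R$ does not $\delta$-shatter any $m$ points $x_1,\dots,x_m$. The signed measures on these points that annihilate all the functions $h_l/\omega$ form a subspace of $\bbR^m$ of dimension at least $m/2$. Let $\Pi$ be the orthogonal projection onto it, and let $a=\Pi\xi$, where $\xi$ is a standard Gaussian vector. Since $0\le\Pi_{ii}\le1$,
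\begin{align}
\bbE\|a\|_1=\sqrt{2/\pi}\sum_{i=1}^m\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\,\tr\Pi\ge\frac m{\sqrt{2\pi}}.
\end{align}
With $G$ the Gram matrix of the vectors $u(x_i)$, we also have
\begin{align}
\bbE\|a\|_{\calF_R}=\bbE\Big\|\sum_{i=1}^ma_iu(x_i)\Big\|\le\sqrt{\tr(\Pi G)}\le\sqrt{\tr G}\le\tau\sqrt m.
\end{align}
As $\sqrt{2\pi}<3$, some $a$ has $\|a\|_{\calF_R}<\delta\|a\|_1$. By Lemma~\ref{lem:dual}, the points are not shattered.

By \eqref{eq:57}, the data set $\omega\mu$ has a $57\delta$-coreset $\nu_R$ for $\calF_R$ with at most $64(2n+1)+32=128n+96$ atoms. Let $\nu_\infty$ be a limit point of these measures as $R\to\infty$. It obeys the same bound on the number of atoms, and
\begin{align}
\nu_\infty(h_l/\omega)=\mu(h_l)\quad(0\le l\le n),\qquad\|\nu_\infty(u)-\mu(\psi)\|\le57\delta.
\end{align}
Put $\nu=\nu_\infty/\omega$. The equation for $l=0$ shows that $\nu$ is a probability measure. The other equations show that $\nu(\phi)$ and $\mu(\phi)$ agree along the first $n$ eigenvectors. Hence
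\begin{align}
\|\mu(\phi)-\nu(\phi)\|^2=\|\mu(\psi)-\nu(\psi)\|^2\le57^2\delta^2\le\frac{18\cdot57^2}n\,T,
\end{align}
which is \eqref{eq:kernel}. \qed

\end{document}
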